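\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Inf}{Inf}

\title{Multiagent Cover Beyond One Matroid:\\ Approximation Threshold $\Theta(\sqrt{k})$ for Two Matroids and $\Theta(k)$ for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

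\begin{document}
\maketitle

\begin{abstract}
Each of $k$ agents has her own weights on a common ground set, and we look for a smallest subset that contains an optimal solution for every agent. Li, Wu, Xu and Zhang gave an $O(\log k)$-approximation when the solutions are spanning trees or bases of a matroid, and asked what happens for other structures. We answer this question for perfect matchings, arborescences and intersections of matroids, up to constant factors and assuming $\NP\not\subseteq\BPP$.

For perfect matchings in general graphs, arborescences, and common bases of two matroids, we give a randomized $O(\sqrt k)$-approximation and prove an $\Omega(\sqrt k)$ lower bound for every large fixed $k$. When each agent has three matroids of her own, the best ratio is $\Theta(k)$ on instances where each agent's own problem is polynomial-time solvable. The algorithm rests on a sampling theorem for polytopes with few independent tight constraints. Finally, suppose in the first group of problems that elements have costs in $[1,\lambda]$ and that each agent may be left without an $\eps$ fraction of an optimal solution. For fixed parameters, the best ratio against the cheapest exact cover is then $\Theta(\min\{k,\sqrt{\lambda k},1/\eps\})$, once this minimum exceeds an absolute constant.
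\end{abstract}

\section{Introduction}

A planner often has to build one network for several users who disagree about which links are good. Li, Wu, Xu and Zhang~\cite{LWXZ} modelled this as the \emph{multiagent MST cover} problem: select as few edges as possible so that each of $k$ agents finds one of her minimum spanning trees among them. Serving the agents separately loses a factor of $k$. They showed that a voting rule loses only $O(\log k)$, that this is best possible unless $\mathsf P=\NP$, and that the rule works whenever each agent needs a base of a matroid. Their paper ends by asking about structures that a matroid does not describe.

Such structures appear after very small changes to the model. If the links are one-way, a spanning tree becomes an arborescence. If the links say which worker is trained for which task, each agent needs an optimal assignment. Both are common bases of \emph{two} matroids, and a single agent still solves her problem in polynomial time.

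The analysis of the voting rule does not survive this change. It measures an agent's progress by the largest number of selected edges that lie in one of her optimal solutions, and it needs this function to be submodular. Consider a $4$-cycle whose perfect matchings $\{a_1,a_2\}$ and $\{b_1,b_2\}$ are both optimal, and suppose that $a_1$ has been selected. Neither $b_1$ nor $b_2$ makes any progress alone, yet together they satisfy the agent. For perfect matchings and for two matroids we know of no earlier guarantee better than $k$. There is also a reason for pessimism: when the agents need paths, the factor $k$ cannot be improved~\cite{KWWY}.

\subsection{Our Contributions}

We show that matchings and matroid intersection lie strictly between spanning trees and paths.

\medskip
\noindent{\bf Main Results.} Assume $\NP\not\subseteq\BPP$ and let $k$ be large. The best ratio of a randomized polynomial-time algorithm for the smallest cover is as follows.

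\begin{center}
\begin{tabular}{lll}
\hline
Each agent needs an optimal & Ratio & Reference\\
\hline
base of one matroid & $\Theta(\log k)$ & \cite{LWXZ}, with $k$ part of the input\\
common base of two matroids & $\Theta(\sqrt k)$ & Theorems~\ref{thm:hard2} and~\ref{thm:alg}\\
perfect matching, or arborescence & $\Theta(\sqrt k)$ & Theorems~\ref{thm:hard2} and~\ref{thm:alg}\\
common base of three matroids & $\Theta(k)$ & Theorem~\ref{thm:hard3}\\
\hline
\end{tabular}
\end{center}

\noindent In the last row each agent has her own matroids, and we consider only instances in which she can optimize over her solutions in polynomial time. The lower bound therefore measures the difficulty of coordinating the agents. All our lower bounds hold for fixed $k$.

The algorithm samples elements at $\alpha$ times the rates given by a linear program and lets each agent add what she still lacks. Our sampling theorem says that an agent whose solutions have $r$ elements lacks only $O(r/\alpha)$ of them in expectation. This is stronger than saying that the sample contains a nearly perfect matching, because completing such a matching can require long augmenting paths. The theorem uses only the bound on independent tight constraints that is familiar from iterative rounding, so one proof covers all the structures.

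The lower bounds come from a covering problem on layered graphs of width $2N$. We prove that it is hard to approximate within $\Omega(N)$ with only $O(N)$ agents, using a dictatorship test in which each label performs a random walk in a de Bruijn graph. Having the width, the gap and the number of agents all of the same order is what makes our bounds tight up to constants.

Li et al.\ also ask whether it helps to satisfy the agents only approximately. We answer a version of this question for the structures above, in which each agent may lack an $\eps$ fraction of an optimal solution and the benchmark remains the best exact cover. For matchings, arborescences and two matroids, with construction costs in $[1,\lambda]$ and fixed parameters, the best ratio is $\Theta(\min\{k,\sqrt{\lambda k},1/\eps\})$ whenever this minimum is large (Theorem~\ref{thm:tradeoff}). For three matroids, a small constant tolerance does not help.

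\subsection{Other Related Works}

\paragraph{Robust Network Design.}
An agent with $0/1$ weights and an optimum of weight zero can be viewed as a failure scenario. In this way our problem contains the bulk-robust model of Adjiashvili, Stiller and Zenklusen~\cite{ASZ} for the structures above. They gave a logarithmic approximation for one matroid. Adjiashvili, Bindewald and Michaels~\cite{ABM} studied bulk-robust assignment when each scenario is a single edge, and obtained a $3$-approximation for unit costs. Our algorithm allows arbitrary scenarios. Khodaverdian, Weitz, Wu and Yosef~\cite{KWWY} proved that $k$ path demands, each in its own subgraph, are hard to approximate within any constant below $k$. Gupta, Talwar and Wieder~\cite{GTW} separated matroids from perfect matchings in a multistage model.

\paragraph{Random Sampling in Optimization.}
Our sampling theorem follows the method of Clarkson~\cite{Cla} and G\"artner and Welzl~\cite{GW}, in which an optimum is determined by a small part of the sample; see also~\cite{CC}. The comparison of two sampling rates is taken from the exponential decay lemma of computational geometry~\cite{AMS}. Assadi~\cite{Ass} and Quanrud~\cite{Qua} use sampling to find approximate matchings and approximate common independent sets. We need exact solutions, and we apply the method to an auxiliary program designed for that purpose.

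\paragraph{Hardness with Bounded Occurrence.}
We start from the 2-to-2 Games Theorem~\cite{DKKMS,KMS} and decode labels as in~\cite{KKMO}. Reducing the number of occurrences at random goes back to Trevisan~\cite{Tre}. Lee and Manurangsi~\cite{LM} showed that very small soundness avoids a logarithmic loss in that step, and we use their observation. Our construction for three matroids uses the known decomposition of the hypercube into large induced matchings, an example of a Ruzsa--Szemer\'edi graph~\cite{RS,FHS}.

\subsection{Roadmap}

Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:alg} gives the algorithm and the sampling theorem; these two sections are independent. Section~\ref{sec:ext} treats costs and approximate satisfaction, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

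Write $[n]=\{1,\dots,n\}$ and $z(S)=\sum_{e\in S}z_e$. An instance has a ground set $E$ and $k$ agents. Agent $i$ has a nonempty family $\cB_i\subseteq 2^E$ of \emph{solutions}, all of the same size $r_i\ge1$. Her \emph{deficiency} at $H\subseteq E$ is
\[
\df_i(H)=\min_{B\in\cB_i}|B\setminus H|.
\]
The progress function of~\cite{LWXZ} is $r_i-\df_i(H)$. We call $H$ a \emph{cover} if $\df_i(H)=0$ for all $i$, and an \emph{$\eps$-cover} if $\df_i(H)\le\eps r_i$ for all $i$. Elements have unit cost unless we say otherwise, and $\opt$ is the minimum cost of a cover.

In the following problems agent $i$ has rational weights $w_i$ on $E$, and $\cB_i$ consists of the feasible structures of minimum $w_i$-weight.
\begin{itemize}
\item \emph{Matching cover}: the structures are the perfect matchings of a graph with edge set $E$.
\item \emph{Arborescence cover}: they are the spanning arborescences with a given root in a digraph with arc set $E$.
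\item \emph{$q$-matroid cover}: agent $i$ has $q$ matroids on $E$, given by independence oracles, and her structures are their common bases.
\end{itemize}
Arborescence cover and bipartite matching cover are special cases of $2$-matroid cover.

An instance is \emph{tractable} if any linear function can be minimized over each $\cB_i$ in polynomial time. Matching cover and $2$-matroid cover are always tractable: run a weighted matching or matroid intersection algorithm~\cite{Sch} on $w_i$, using the given function to break ties. In a tractable instance we can compute $\df_i(H)$, and the union of one cheapest solution per agent is a $k$-approximation.

Our algorithms are analysed in expectation. Our lower bounds apply to algorithms that succeed with probability $2/3$, and hence, by Markov's inequality and with a smaller constant, to guarantees in expectation.

\section{Hardness Results}\label{sec:hard}

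This section proves the following two theorems. In both, $c_0>0$ is an absolute constant and $k$ is any sufficiently large fixed integer.

\begin{theorem}\label{thm:hard2}
Unless $\NP\subseteq\BPP$, neither matching cover nor arborescence cover with $k$ agents has a randomized polynomial-time $c_0\sqrt k$-approximation. This holds for weights in $\{0,1\}$ and, in the case of matchings, for simple bipartite graphs.
\end{theorem}

\begin{theorem}\label{thm:hard3}
Unless $\NP\subseteq\BPP$, no randomized polynomial-time algorithm for $3$-matroid cover with $k$ agents finds a cover, or even a $\frac1{200}$-cover, of size at most $c_0k\cdot\opt$. This holds for tractable instances with partition matroids and zero weights.
\end{theorem}

Both reductions start from the same problem.

\begin{definition}[Route Cover]
Let $\Gamma$ be a digraph with $T$ layers of $2N$ nodes each, in which every arc goes from one layer to the next. A \emph{route} is a path through all the layers, and we assume that one exists. There is a set $X$ of $2NT$ \emph{items}. Agent $i$ has a bijection $\varphi_i$ from the nodes to the items, and her solutions are the images of the routes under $\varphi_i$.
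\end{definition}

\begin{lemma}\label{lem:route}
Let $\delta=2^{-74}$ and let $N\ge2$ be a fixed power of two. There is a randomized polynomial-time reduction from SAT to route cover with layers of size $2N$ and with $8N$ agents. A satisfiable formula always gives an instance with property (Yes), and an unsatisfiable formula gives an instance with property (No) with probability at least $15/16$.
\begin{itemize}
\item[(Yes)] There is a cover of size at most $5T$.
\item[(No)] For every $H\subseteq X$ with $|H|\le\delta NT$, some agent $i$ has $\df_i(H)\ge T/8$.
\end{itemize}
\end{lemma}

We first derive the two theorems, and then prove Lemma~\ref{lem:route} in Sections~\ref{sec:test} and~\ref{sec:route}.

\subsection{Matchings and Arborescences}

A path is easy to encode in a matching or an arborescence. However, these structures must also span the vertices off the path, and with unit costs that expense hides the gap. We spread it over $g$ copies of the instance, placed on the same vertices and served to different agents. Unit costs require $g=N$, and hence about $N^2$ agents. Smaller values of $g$ are used in Section~\ref{sec:ext}.

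\begin{lemma}\label{lem:embed}
Let $g\in[N]$. From an instance as in Lemma~\ref{lem:route} we can construct in polynomial time a number $B_0$ and an instance of arborescence cover, or of matching cover in a simple bipartite graph, with $8Ng$ agents, weights in $\{0,1\}$ and costs in $\{1,N/g\}$. Under (Yes), it has a cover of cost at most $B_0$. Under (No), each of its $\frac1{100N}$-covers costs more than $\delta NB_0/32$.
\end{lemma}

\begin{proof}
Fix a prime $P\ge16N$ and let $B_0=8NTP$. We build a digraph on $\{s,t\}\cup(X\times\mathbb Z_P)$. For $x\in X$ and $h\in[g]$, the \emph{track} $(x,h)$ is the path
\[
(x,0)\to(x,h)\to(x,2h)\to\dots\to(x,-h).
\]
It has $P-1$ arcs, and distinct tracks are arc-disjoint.

The agents are the pairs $(i,h)\in[8N]\times[g]$. Agent $(i,h)$ has the following \emph{links}: an arc $(\varphi_i(v),-h)\to(\varphi_i(v'),0)$ for each arc $vv'$ of $\Gamma$, an arc $s\to(\varphi_i(v),0)$ for each $v$ in the first layer, and an arc $(\varphi_i(v),-h)\to t$ for each $v$ in the last layer. Equal links of different agents are identified. The agent \emph{owns} her links and the arcs of all tracks $(x,h)$ with $x\in X$. The $s$--$t$ paths on her own arcs correspond to the routes. The path of a route contains the whole track $(\varphi_i(v),h)$ for each node $v$ of the route.

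For arborescences, take $s$ as the root and add a \emph{filler} arc from $t$ to each vertex of $X\times\mathbb Z_P$. For matchings, create a vertex $u^+$ for each $u\ne t$ and a vertex $u^-$ for each $u\ne s$. Each track arc or link $u\to v$ becomes the edge $u^+v^-$, and the fillers are the edges $u^+u^-$ with $u\in X\times\mathbb Z_P$. In both cases an agent gives weight $0$ to the fillers and her own arcs, and weight $1$ to everything else. Track arcs cost $N/g$ and all other elements cost $1$. Every solution has $r=2NTP+1\le3NTP$ elements.

An $s$--$t$ path on an agent's own arcs, together with the fillers of the unvisited vertices, is a structure of weight $0$. Conversely, every structure of weight $0$ contains such a path. In an arborescence, the path from $s$ to $t$ uses no arc leaving $t$. In a perfect matching, start at $s^+$, follow the matching edge to some $u^-$, continue from $u^+$, and so on. This walk uses no filler and repeats no vertex, so it ends at $t^-$.

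Under (Yes), take a cover of at most $5T$ items. Select all fillers, all $g$ tracks of each item in the cover, and for each agent the $T+1$ links of a covered route. The result is a cover of cost at most
\[
2NTP+5T\cdot g\cdot P\cdot\frac Ng+8Ng(T+1)\le 8NTP=B_0 .
\]

Under (No), let $H$ have cost at most $\delta NB_0/32=\delta N^2TP/4$. Let $X_h$ be the set of items $x$ such that $H$ contains at least half of the track $(x,h)$. Since $(P-1)/2\ge P/4$, the cost of $H$ is at least $\sum_h|X_h|\cdot\frac P4\cdot\frac Ng$. Hence $|X_h|\le\delta NT$ for some $h$. By (No), there is an $i$ such that the image of every route under $\varphi_i$ has at least $T/8$ items outside $X_h$. Therefore
\[
\df_{(i,h)}(H)\ge\frac T8\cdot\frac P4\ge\frac r{96N},
\]
and $H$ is not a $\frac1{100N}$-cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard2}]
Let $N$ be the largest power of two with $8N^2\le k$. Apply Lemmas~\ref{lem:route} and~\ref{lem:embed} with $g=N$, so that all costs are $1$, and duplicate agents until there are exactly $k$. An approximation within $\delta N/32=\Omega(\sqrt k)$ would decide SAT with bounded error.
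\end{proof}

\subsection{Three Matroids}

With a third matroid, the $2N$ alternatives in a layer can share their overhead even though they are offered to the same agent. No copies of the instance are then needed.

We describe the matroids by \emph{blocks}. A block is a set of elements of which exactly one must be chosen. Suppose that the blocks are divided into three classes, each consisting of pairwise disjoint blocks. Suppose also that some choice satisfies all blocks, and that all such choices have the same size $r$. Then these choices are the common bases of three partition matroids. Indeed, a class with $n$ blocks defines the matroid in which each block has capacity $1$ and the remaining elements form one part of capacity $r-n$.

Blocks can simulate Boolean variables. For a variable with $n$ occurrences, create elements $a_1,\bar a_1,\dots,a_n,\bar a_n$. Put the blocks $\{a_j,\bar a_j\}$ in class~1 and the blocks $\{\bar a_j,a_{j+1}\}$ in class~2, with indices modulo $n$. These force us to choose either all $a_j$ (true) or all $\bar a_j$ (false). The $j$th occurrence of the variable is represented by $a_j$ if it is positive and by $\bar a_j$ if it is negated. All occurrences below lie in blocks of class~3.

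\begin{proof}[Proof of Theorem~\ref{thm:hard3}]
Let $N$ be the largest power of two with $8N\le k$, and take an instance from Lemma~\ref{lem:route}. We first encode the routes of $\Gamma$. There is a variable $y_v$ for each node, a variable $y_e$ for each arc, and a variable $y_{\Lambda,S}$ for each layer $\Lambda$ and each $S\subseteq\Lambda$. The following \emph{control blocks} are in class~3:
\begin{itemize}
\item $\{y_v:v\in\Lambda\}$ for each layer $\Lambda$;
\item $\{\neg y_v\}\cup\{y_e:e\text{ leaves }v\}$ for each $v$ outside the last layer, and $\{\neg y_v\}\cup\{y_e:e\text{ enters }v\}$ for each $v$ outside the first layer;
\item $\{\neg y_{\Lambda,S}\}\cup\{y_v:v\in S\}$ for each $\Lambda$ and $S$.
\end{itemize}
The assignments satisfying these blocks correspond bijectively to the routes, and $y_{\Lambda,S}$ is true exactly when the route meets $S$.

Let $Q$ be a constant to be chosen, and let $P=2^{2N-1}Q$. A node $v$ in layer $\Lambda$ receives the $P$ elements
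\[
E_v=\{(S,v,j):S\subseteq\Lambda\setminus\{v\},\ j\in[Q]\}.
\]
For each $\Lambda$, $S\subseteq\Lambda$ and $j\in[Q]$, add an element $o_{\Lambda,S,j}$ and the blocks
\begin{align}
&\{y_{\Lambda,S}\}\cup\{(S,v,j):v\in\Lambda\setminus S\}&&\text{in class 3},\label{eq:left}\\
&\{y_{\Lambda,S},\ o_{\Lambda,S,j}\}&&\text{in class 3},\label{eq:link}\\
&\{o_{\Lambda,S,j}\}\cup\{(S\setminus\{v\},v,j):v\in S\}&&\text{in class 2}.\label{eq:right}
\end{align}
The blocks within each class are disjoint.

Let $v^*$ be the node of the route in $\Lambda$. If $(S,v,j)$ is chosen, then \eqref{eq:left} gives $v^*\notin S$, while \eqref{eq:link} and \eqref{eq:right} for the set $S\cup\{v\}$ give $v^*\in S\cup\{v\}$. Thus $v=v^*$. Now \eqref{eq:left} forces all of $E_{v^*}$ to be chosen, and this choice satisfies \eqref{eq:right}. So each route extends to exactly one choice satisfying all blocks. That choice contains $E_v$ for the $T$ nodes of the route, half of the elements $o_{\Lambda,S,j}$, and half of the elements of each variable. All choices thus have the same size, and they are the common bases of three partition matroids.

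Let $A$ be the set of elements outside $\bigcup_vE_v$. Blocks \eqref{eq:left}--\eqref{eq:right} account for five elements of $A$ per triple $(\Lambda,S,j)$, which is $10P$ per layer. The number of elements per layer due to the control blocks is bounded in terms of $N$ alone, and we choose $Q$ so that it is at most $P$. Then $|A|\le11TP$, and the rank satisfies $r\le12TP$.

The ground set of the final instance is $A\cup(X\times[P])$. Agent $i$ gets a copy of the three matroids in which $E_v$ is identified with $\{\varphi_i(v)\}\times[P]$. We duplicate agents until there are $k$. The instance is tractable: a linear function of a common base is a constant plus a sum of terms for the nodes and arcs of its route, so it is minimized by a shortest path computation in $\Gamma$.

Under (Yes), $A$ and the elements of $5T$ items form a cover of size at most $16TP$. Under (No), let $|H|\le\delta NTP/2$. At most $\delta NT$ items have half or more of their elements in $H$. Hence some agent has deficiency at least $\frac T8\cdot\frac P2\ge r/192$, and $H$ is not a $\frac1{200}$-cover. The gap is $\delta N/32=\Omega(k)$.
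\end{proof}

\subsection{A Dictatorship Test on the de Bruijn Graph}\label{sec:test}

We use three known results. A \emph{2-to-2 game} is a bipartite multigraph with sides $V$ and $U$, in which all vertices of $V$ have the same degree and each edge $e$ carries two permutations $\sigma_e^0,\sigma_e^1$ of a label set $[L]$. A labeling $\ell$ satisfies $e=(v,u)$ if $\ell(u)=\sigma_e^\beta(\ell(v))$ for some $\beta\in\{0,1\}$.

\begin{lemma}[\cite{DKKMS,KMS}]\label{lem:games}
For every $\eta>0$ there is an $L$ such that it is $\NP$-hard to distinguish 2-to-2 games in which some labeling satisfies a $1-\eta$ fraction of the edges from those in which no labeling satisfies more than an $\eta$ fraction.
\end{lemma}

This is often stated for weighted 2-to-1 games. Doubling each label on the side with the smaller alphabet turns every constraint into a union of two permutations. Equal degrees on that side are obtained by duplicating vertices and rounding weights, as in~\cite{KR}.

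For a multilinear polynomial $f(x)=\sum_S\hat f(S)\prod_{a\in S}x_a$, let
\[
\Inf_a^{\le D}(f)=\sum_{S\ni a,\ |S|\le D}\hat f(S)^2 .
\]
We view a function of independent biased bits as a multilinear polynomial in the bits normalized to mean $0$ and variance $1$. If its values lie in $[0,1]$, then each of these influences is at most $1$ and their sum is at most $D$.

\begin{lemma}[Invariance principle~\cite{Mos,IM}]\label{lem:inv}
Fix a finitely supported distribution on $\mathbb R^b$ whose coordinates have mean $0$ and variance $1$, a Lipschitz function $\Psi:\mathbb R^b\to\mathbb R$, an integer $D$, and $\gamma>0$. There is a $\tau>0$ such that the following holds for every $L$. Let the vectors $(Y^1_a,\dots,Y^b_a)$, $a\in[L]$, be independent samples from the distribution, and let $(Z_a^1,\dots,Z_a^b)$, $a\in[L]$, be independent centered Gaussian vectors with the same covariance. If $f$ is multilinear in $L$ variables, with degree at most $D$, variance at most $1$ and all influences at most $\tau$, then
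\[
\bigl|\Ex\,\Psi(f(Y^1),\dots,f(Y^b))-\Ex\,\Psi(f(Z^1),\dots,f(Z^b))\bigr|\le\gamma .
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 1]{CDP}}]\label{lem:holder}
Let $Z^1,\dots,Z^b$ be jointly Gaussian vectors, each of them standard, whose joint covariance matrix has all eigenvalues at most $3$. Then $\Ex\prod_l f_l(Z^l)\le\prod_l\bigl(\Ex f_l(Z^l)^3\bigr)^{1/3}$ for all nonnegative measurable functions $f_l$.
\end{lemma}

\paragraph{The Test.}
Let $N=2^b$. A \emph{segment} is a digraph with $b$ layers of $2N$ nodes. Its nodes are the triples $(l,j,\beta)\in[b]\times\{0,1\}^b\times\{0,1\}$. There is an arc from $(l,j,\beta)$ to $(l+1,j',\beta')$ when the last $b-1$ bits of $j$ are the first $b-1$ bits of $j'$. For $\omega\in\{0,1\}^{2b-1}$ write $\omega[l]=(\omega_l,\dots,\omega_{l+b-1})$. The paths through all layers of the segment are exactly the sequences $(l,\omega[l],\beta_l)_{l\in[b]}$.

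Given a 2-to-2 game, the test assigns to each node a \emph{query} in $\cQ=U\times\{0,1\}^L$. All choices below are independent.
\begin{enumerate}
\item Choose $v\in V$ uniformly. For each $l\in[b]$, choose a uniform edge $e_l=(v,u_l)$ at $v$.
\item For each label $a\in[L]$, choose $\omega^a\in\{0,1\}^{2b-1}$ uniformly. Define $y^{l,j}\in\{0,1\}^L$ by setting $y^{l,j}_a=1$ exactly when $\omega^a[l]=j$.
\item For each node $(l,j,\beta)$, choose $\xi\in\{0,1\}^L$ with each bit equal to $1$ with probability $1/N$. The query of the node is $\bigl(u_l,\sigma_{e_l}^\beta(y^{l,j}\vee\xi)\bigr)$, where $\sigma(z)_{\sigma(a)}=z_a$.
\end{enumerate}
The string $y^{l,j}$ has independent bits of bias $1/N$. Given $v$ and the edges, each queried string has independent bits of bias $p=1-(1-1/N)^2\le2/N$.

Let $F:\cQ\to[0,1]$. Mark each node independently, with probability equal to the value of $F$ at its query. The segment \emph{passes} if some path through all its layers has at least $b/2$ marked nodes. Define a function of $p$-biased bits and its mean by
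\[
G_v(z)=\Ex_{e=(v,u),\,\beta}\,F(u,\sigma_e^\beta(z)),\qquad \mu_v=\Ex\,G_v,
\]
where $e$ is a uniform edge at $v$ and $\beta$ is a uniform bit.

\begin{lemma}\label{lem:test}
There are $D$ and $\tau>0$, depending only on $N$, with the following property. Call $v$ \emph{good} if $\mu_v\le2\delta$ and $\Inf_a^{\le D}(G_v)\le\tau$ for all $a$. Conditioned on any good $v$, the segment passes with probability at most $N^{-8}$.
\end{lemma}

\begin{proof}
Let $\tilde G(y)=\Ex_\xi\,G_v(y\vee\xi)$. This is a function of $1/N$-biased bits, with values in $[0,1]$ and mean $\mu_v$. Fix $\omega\in\{0,1\}^{2b-1}$ and $I\subseteq[b]$ with $|I|\ge b/2$, and put $y^l=y^{l,\omega[l]}$. Given the strings $\omega^a$, the probability that at least one of the two nodes $(l,\omega[l],\beta)$ is marked is at most $2\tilde G(y^l)$, and these events are independent over $l$. There are at most $N^3/2$ pairs $(\omega,I)$, and $2^{|I|}\le N$. By a union bound it suffices to prove
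\begin{equation}\label{eq:product}
\Ex\prod_{l\in I}\tilde G(y^l)\le2N^{-12}.
\end{equation}

Let $Y^l$ be $y^l$ with its bits normalized. Two windows at distance $h<b$ together contain $b+h$ bits, so $\Pr[y^l_a=y^{l+h}_a=1]=2^{-h}/N$. Hence
\[
\Ex\,[Y_a^lY_a^{l+h}]=\frac{2^{-h}-1/N}{1-1/N}\in[0,2^{-h}].
\]
The covariance matrix of $(Y_a^1,\dots,Y_a^b)$ is nonnegative with row sums at most $3$, so its eigenvalues are at most $3$. These vectors are independent over $a$. Thus Lemma~\ref{lem:holder} applies to the Gaussian vectors $Z^l$ of Lemma~\ref{lem:inv}.

Let $\gamma=\min\{\delta,N^{-12}/(b+1)\}$, and choose $D$ with $2^{-D/2}\le\gamma$. Write $\clip(x)=\min\{1,\max\{0,x\}\}$. Choose $\tau$ so that Lemma~\ref{lem:inv} holds for all the functions $\Psi(x)=\prod_{l\in J}\clip(x_l)$, $J\subseteq[b]$, and all the distributions given by the choices of $\omega$. There are finitely many of each.

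The correlation $\rho$ between a bit $y_a$ and the bit $y_a\vee\xi_a$ satisfies $\rho^2=(1-1/N)/(2-1/N)\le1/2$. The coefficient of $\tilde G$ at $S$ is $\rho^{|S|}$ times that of $G_v$. Let $f$ be the part of $\tilde G$ of degree at most $D$. Then $f$ has variance at most $1$ and influences at most $\tau$, and
\[
\Ex\,\bigl|\tilde G(y^l)-\clip f(Y^l)\bigr|\le\|\tilde G-f\|_2\le2^{-D/2}\le\gamma .
\]
By Lemma~\ref{lem:inv}, $\Ex\,(\clip f(Z^l))^3\le\Ex\clip f(Z^l)\le\mu_v+2\gamma\le4\delta=2^{-72}$. All factors below lie in $[0,1]$, so
\begin{align*}
\Ex\prod_{l\in I}\tilde G(y^l)
&\le\Ex\prod_{l\in I}\clip f(Y^l)+b\gamma\\
&\le\Ex\prod_{l\in I}\clip f(Z^l)+(b+1)\gamma
\le2^{-24|I|}+N^{-12}\le2N^{-12}.
\end{align*}
The second inequality is Lemma~\ref{lem:inv} and the third is Lemma~\ref{lem:holder}. This proves \eqref{eq:product}.
\end{proof}

\subsection{Hardness of Route Cover}\label{sec:route}

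\begin{proof}[Proof of Lemma~\ref{lem:route}]
Take $D$ and $\tau$ from Lemma~\ref{lem:test}. Reduce SAT to a game as in Lemma~\ref{lem:games}, with
\[
\eta<\min\Bigl\{\frac{\tau^2}{16D},\frac1{8Nb}\Bigr\}.
\]

\emph{Construction.} Since $N$ and $L$ are constants, the random choices of the test form a polynomially long list of equally likely outcomes. Create one segment, with its queries, for each entry of the list. Arrange the segments in a row, and add all arcs from the last layer of each segment to the first layer of the next. This is the digraph $\Gamma$. If there are $m$ segments, then $T=mb$ and there are $M=2NT$ nodes. We repeat the whole list polynomially many times, so that
\begin{equation}\label{eq:repeat}
(M+1)^{|\cQ|}\le2^{T/2}.
\end{equation}
The items are the nodes themselves. The \emph{cloud} of a query is the set of nodes that have this query. Each of the $8N$ bijections $\varphi_i$ permutes every cloud uniformly at random, independently over clouds and agents.

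\emph{Completeness.} Let $\ell$ satisfy a $1-\eta$ fraction of the edges. Let $H_0$ be the union of the clouds of the queries $(u,z)$ with $z_{\ell(u)}=1$. Then $|H_0|=pM\le4T$, and $\varphi_i(H_0)=H_0$ for all $i$.

Consider a segment whose edges $e_1,\dots,e_b$ are all satisfied, say $\ell(u_l)=\sigma_{e_l}^{\beta_l}(\ell(v))$. The path $(l,\omega^{\ell(v)}[l],\beta_l)_{l\in[b]}$ lies in $H_0$. At most a $b\eta$ fraction of the segments have an unsatisfied edge, so some route has at most $b\eta T$ nodes outside $H_0$. Adding the images of these nodes under every $\varphi_i$ gives a cover of size at most $4T+8Nb\eta T\le5T$.

\emph{Soundness.} Suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Fix $H\subseteq X$ with $|H|\le\delta NT$ before the bijections are drawn. Let $F$ map each query to the fraction of its cloud that lies in $H$, and to $0$ if the cloud is empty.

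We first show that at least half of the vertices of $V$ are good. We have $\Ex_v\,\mu_v=|H|/M\le\delta/2$, so at most a quarter of them have $\mu_v>2\delta$. Suppose that more than a quarter have a label $a$ with $\Inf_a^{\le D}(G_v)>\tau$, and give each of them such a label. Influence is convex, so for each of these vertices at least a $\tau/2$ fraction of the pairs $(e,\beta)$, with $e=(v,u)$, satisfy
\[
\Inf^{\le D}_{\sigma_e^\beta(a)}\bigl(F(u,\cdot)\bigr)\ge\tau/2 .
\]
Each $u\in U$ has at most $2D/\tau$ labels of influence at least $\tau/2$. Give it one of them at random, if there is any. The expected fraction of satisfied edges is at least $\frac14\cdot\frac\tau2\cdot\frac\tau{2D}>\eta$, a contradiction.

Now mark all nodes of $\Gamma$ independently according to $F$. Let $\mathcal E$ be the event that some route has fewer than $T/8$ unmarked nodes. Call a segment good if its vertex $v$ is good. There are at least $m/2$ good segments. They pass independently, with probabilities $p_s$ whose average is at most $N^{-8}$ by Lemma~\ref{lem:test}. A segment that does not pass contributes more than $b/2$ unmarked nodes to every route. So on $\mathcal E$, fewer than $m/4$ segments fail to pass, and the number $J$ of good segments that pass is at least $m/4$. By Markov's inequality and the AM--GM inequality,
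\[
\Pr[\mathcal E]\le N^{-2m}\,\Ex\,[N^{8J}]\le N^{-2m}\prod_{s\text{ good}}(1+N^8p_s)\le N^{-2m}2^m\le N^{-m}=2^{-T}.
\]

The set $\varphi_i^{-1}(H)$ is distributed as the set of marked nodes, conditioned on each cloud having exactly as many marked nodes as it has elements of $H$. A binomial variable with $n$ trials and integer mean has its mode at the mean, so it equals its mean with probability at least $1/(n+1)$. The conditioning event therefore has probability at least $(M+1)^{-|\cQ|}$. By \eqref{eq:repeat},
\[
\Pr[\df_i(H)<T/8]\le2^{-T/2}.
\]
The $8N$ agents are independent, so all of them have deficiency below $T/8$ with probability at most $2^{-4NT}=2^{-2M}$. There are at most $2^M$ sets $H$. Hence (No) fails with probability at most $2^{-M}\le1/16$.
\end{proof}

\section{Sample-and-Repair Algorithm}\label{sec:alg}

This section gives an algorithm that matches Theorem~\ref{thm:hard2}. Let $\cP_i$ be the convex hull of the indicator vectors of the sets in $\cB_i$. The guarantee depends on one parameter of these polytopes.

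\begin{definition}[Tight Rank]
A polytope $\cP$ has \emph{tight rank} at most $d$ if it has a description $\cP=\{z\ge0:Az\le a\}$ such that, for every $z\in\cP$, the rows of $A$ that are tight at $z$, restricted to the columns in $\supp(z)$, have rank at most $d$.
\end{definition}

The description may have exponentially many rows, and the algorithm does not need to know it.

\begin{theorem}\label{thm:alg}
Consider a tractable instance in which $\cP_i$ has tight rank at most $d_i$. For every rational $\alpha>0$, Algorithm~\ref{alg:main} runs in polynomial time and returns a cover $H$ with
\[
\Ex|H|\le\alpha\cdot\opt+\frac1\alpha\sum_{i=1}^kd_i .
\]
For matching cover, arborescence cover and $2$-matroid cover, the choice $\alpha=\lceil\sqrt{3k}\,\rceil$ gives $\Ex|H|\le(2\sqrt{3k}+1)\cdot\opt$.
\end{theorem}

\paragraph{Algorithmic Framework.}
The planner buys a random set that all agents share, and then completes one solution for each agent separately. A larger $\alpha$ makes the first step more expensive and the second cheaper. The two costs balance at $\alpha=\Theta(\sqrt k)$.

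\subsection{The Complete Algorithm}

\begin{algorithm}[htb]
\caption{Sample-and-Repair}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A tractable instance; a rate $\alpha>0$.
\ENSURE A cover $H$.
\STATE Minimize $y(E)$ subject to $x^i\in\cP_i$ and $x^i\le y\le\mathbf 1$ for all $i\in[k]$.
\STATE Put each $e\in E$ into $R$ independently with probability $\min\{1,\alpha y_e\}$.
\STATE For each agent $i$, find $B_i\in\cB_i$ minimizing $|B_i\setminus R|$.
\RETURN $H=B_1\cup\dots\cup B_k$.
\end{algorithmic}
\end{algorithm}

The analysis uses two lemmas, proved in Sections~\ref{sec:sampling} and~\ref{sec:rank}.

\begin{lemma}[Sampling Theorem]\label{lem:sampling}
Let $\cP\subseteq\mathbb R^E_{\ge0}$ be a polytope of tight rank at most $d$, let $x\in\cP$, and let $\alpha>0$. Let $R$ contain each $e$ independently with probability at least $1-\exp(-\alpha x_e)$. Then $\Delta=\min_{z\in\cP}z(E\setminus R)$ satisfies
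\[
\Ex\,\Delta\le d/\alpha\qquad\text{and}\qquad\Ex\exp(\alpha\Delta/2)\le2^d .
\]
\end{lemma}

\begin{lemma}\label{lem:rank}
In matching cover, arborescence cover and $2$-matroid cover, $\cP_i$ has tight rank at most $3r_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We can optimize over each $\cP_i$ in polynomial time. Hence we can also separate over it, and solve the linear program by the ellipsoid method~\cite{GLS}. Step~3 is a linear optimization over $\cB_i$. The output is a cover by construction.

An optimal cover gives a feasible point of the program, so $\Ex|R|\le\alpha y(E)\le\alpha\cdot\opt$. A linear function attains its minimum over $\cP_i$ at a vertex, so $\df_i(R)=\min_{z\in\cP_i}z(E\setminus R)$. Moreover, $\min\{1,\alpha y_e\}\ge1-\exp(-\alpha x^i_e)$. Lemma~\ref{lem:sampling} with $x=x^i$ therefore gives $\Ex\df_i(R)\le d_i/\alpha$. The first claim follows from $|H|\le|R|+\sum_i\df_i(R)$. For the second, Lemma~\ref{lem:rank} lets us take $d_i=3r_i\le3\cdot\opt$.
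\end{proof}

\subsection{Proof of the Sampling Theorem}\label{sec:sampling}

We replace $\Delta$ by a larger quantity, in which an unsampled element $e$ can be used only up to the level $x_e$. If this quantity is large, then the sample has missed a set of large $x$-mass. That set is determined by at most $d$ sampled elements, which makes missing it unlikely.

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
For $S\subseteq E$ define
\[
\psi(S)=\min\{z(E\setminus S):z\in\cP,\ z_e\le x_e\text{ for all }e\notin S\}.
\]
The point $x$ is always feasible, $\psi$ does not increase when $S$ grows, and $\Delta\le\psi(R)$. Let $R_\alpha$ contain each $e$ independently with probability exactly $1-\exp(-\alpha x_e)$. By monotonicity it suffices to prove both bounds for $\psi(R_\alpha)$.

\emph{Step 1: every $S$ has a subset $C$ with $|C|\le d$ and $\psi(C)=\psi(S)$.} Take an optimal point for $\psi(S)$, and consider the points of $\cP$ that agree with it outside $S$. They are all optimal and they form a polytope. Let $z$ be a vertex of this polytope, and let $C=S\cap\supp(z)$. If $|C|>d$, then some nonzero vector $h$ supported on $C$ is orthogonal to all rows of $A$ that are tight at $z$. Since $z$ is positive on $C$, both $z+th$ and $z-th$ lie in the polytope for small $t>0$, a contradiction. So $|C|\le d$. As $z$ vanishes on $S\setminus C$, it is feasible for $\psi(C)$ with the same value.

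Fix a total order on the subsets of $E$, and let $\core(S)$ be the first subset of $S$ with the properties in Step~1.

\emph{Step 2: if $\core(S)=C$ and $C\subseteq S'\subseteq S$, then $\core(S')=C$.} By monotonicity $\psi(S')=\psi(S)$. So every candidate for $\core(S')$ is a candidate for $\core(S)$, and $C$ is one of them.

For each set $C$, fix an optimal point $z^C$ for $\psi(C)$ and let $W_C=\supp(z^C)\setminus C$. The upper bounds in the definition of $\psi$ give
\begin{equation}\label{eq:mass}
\psi(C)=z^C(W_C)\le x(W_C).
\end{equation}

\emph{Step 3: if $\core(S)=C$, then $S\cap W_C=\emptyset$.} The point $z^C$ is feasible for $\psi(S)$, so $\psi(S)\le\psi(C)-z^C(S\cap W_C)$. Since $\psi(S)=\psi(C)$ and $z^C$ is positive on $W_C$, the intersection is empty.

\emph{Step 4: comparing two rates.} Let $\mathcal D_C$ be the family of sets $S\subseteq E\setminus(C\cup W_C)$ with $\core(C\cup S)=C$. By Step~2 it is closed under taking subsets. By Step~3, the event $\core(R_\alpha)=C$ is the intersection of three independent events:
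\[
C\subseteq R_\alpha,\qquad R_\alpha\cap W_C=\emptyset,\qquad R_\alpha\setminus(C\cup W_C)\in\mathcal D_C .
\]
Let $|C|\le d$ and $0<\theta<1$, and lower the rate from $\alpha$ to $\theta\alpha$. The probability of the first event is multiplied by at least $\theta^d$, because $1-e^{-\theta u}\ge\theta(1-e^{-u})$ for $u\ge0$. The probability of the second is multiplied by $\exp((1-\theta)\alpha\,x(W_C))$. The probability of the third does not decrease. With \eqref{eq:mass} we obtain
\[
\exp\bigl((1-\theta)\alpha\,\psi(C)\bigr)\Pr[\core(R_\alpha)=C]\le\theta^{-d}\Pr[\core(R_{\theta\alpha})=C].
\]
Summing over $C$ gives
\[
\Ex\exp\bigl((1-\theta)\alpha\,\psi(R_\alpha)\bigr)\le\theta^{-d}.
\]
The choice $\theta=1/2$ is the second claim. By Jensen's inequality, $\Ex\,\psi(R_\alpha)\le\frac d\alpha\cdot\frac{\ln(1/\theta)}{1-\theta}$, and letting $\theta\to1$ gives the first.
\end{proof}

\subsection{Tight Rank of the Agents' Polytopes}\label{sec:rank}

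The remaining lemma is a standard consequence of uncrossing~\cite{LRS}.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Write $r=r_i$. The polytope $\cP_i$ is a face of the polytope of all feasible structures. A face is obtained by adding the reverses of some inequalities, possibly including some $z_e\le0$. At a point of the face, each new row is the negative of a tight row or vanishes on the support. So passing to a face does not increase the tight rank, and we may ignore the weights.

For two matroids with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$, Edmonds' description of the common base polytope is $z\ge0$, $z(E)=r$, and $z(S)\le\mathrm{rk}_j(S)$ for all $S$ and $j$~\cite{Sch}. Fix $z$ and $j$. The sets that are tight for $\mathrm{rk}_j$ are closed under union and intersection, and their indicator vectors are spanned by those of a chain $\emptyset=S_0\subset\dots\subset S_n=E$ of tight sets. The numbers $z(S_l\setminus S_{l-1})$ are nonnegative integers with sum $r$, so at most $r$ of these differences meet $\supp(z)$. Each matroid thus contributes rank at most $r$. This also covers arborescences.

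For a graph on $2r$ vertices, the perfect matching polytope is given by $z\ge0$, the degree equations, and the requirement that the cut of each odd vertex set has value at least $1$. On $\supp(z)$, the tight rows are spanned by the degree equations and the cuts of a laminar family of odd sets of size at least $3$; see~\cite{ELP} and~\cite[Chapter 9]{LRS}. Add all singletons to this family. Each of the larger sets then has at least three children, so there are at most $r$ larger sets. The rank is at most $2r+r$.
\end{proof}

\section{Extensions}\label{sec:ext}

We now allow construction costs $c:E\to[1,\lambda]$ and ask only for an $\eps$-cover, where $0\le\eps\le1$. The benchmark $\opt$ is still the cost of a cheapest exact cover. With the convention $1/0=\infty$, let
\[
\kappa=\min\{k,\ \sqrt{\lambda k},\ 1/\eps\}.
\]

\begin{theorem}\label{thm:tradeoff}
Fix $k$, $\lambda$ and $\eps$. The following hold for matching cover, arborescence cover and $2$-matroid cover, with absolute constants.
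\begin{itemize}
\item[(i)] A randomized polynomial-time algorithm finds an $\eps$-cover of expected cost $O(\kappa)\cdot\opt$. If the parameters are part of the input, the same holds with $1/\eps+\log k$ in place of $1/\eps$.
\item[(ii)] There is a $c_1>0$ such that, if $\kappa\ge200$ and $\NP\not\subseteq\BPP$, no randomized polynomial-time algorithm finds an $\eps$-cover of cost at most $c_1\kappa\cdot\opt$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The ratio $k$ comes from the union of cheapest solutions. For the other two terms, use the objective $\sum_ec(e)y_e$ in Step~1 of Algorithm~\ref{alg:main}, so that $\Ex\,c(R)\le\alpha\cdot\opt$.

Since costs are at least $1$, we have $r_i\le\opt$. Repairing all agents therefore costs at most $\lambda\sum_i3r_i/\alpha\le3\lambda k\cdot\opt/\alpha$ in expectation. The choice $\alpha=\lceil\sqrt{3\lambda k}\,\rceil$ gives the ratio $O(\sqrt{\lambda k})$.

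For $\eps>0$, take $\alpha=\lceil6/\eps+2\ln k\rceil$. Return $R$ together with a cheapest solution of each agent with $\df_i(R)>\eps r_i$. Deficiencies are integers, so such an agent also has $\df_i(R)\ge1$, and hence $\alpha\df_i(R)/2\ge3r_i+\ln k$. By Lemmas~\ref{lem:sampling} and~\ref{lem:rank} and Markov's inequality, this happens with probability at most $(2/e)^{3r_i}/k\le1/k$. A cheapest solution costs at most $\opt$, so the expected total cost is at most $(\alpha+1)\cdot\opt$.

When $k$ is fixed, take $\alpha=\lceil6/\eps\rceil$ instead. The same argument applies to the agents with $r_i\ge2\ln k$, because for them $(2/e)^{3r_i}\le1/k$. The other agents have solutions of constant size. We find a cheapest cover for them by enumeration, at an additional cost of at most $\opt$.

(ii) Let $N$ be the largest power of two with $N\le\kappa/100$, and let $g=\lceil N/\lambda\rceil$. Then $N\ge2$, $1\le N/g\le\lambda$ and $\eps\le\frac1{100N}$. Also,
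\[
8Ng\le8N+8N^2/\lambda\le k .
\]
Apply Lemmas~\ref{lem:route} and~\ref{lem:embed}, and duplicate agents until there are $k$. The gap is $\delta N/32\ge\delta\kappa/6400$.
\end{proof}

For unit costs, a tolerance below $1/\sqrt k$ thus improves the ratio by at most a constant factor. Above that value the ratio is of order $1/\eps$.

\section{Conclusion and Open Problems}\label{sec:concl}

Assuming $\NP\not\subseteq\BPP$, the logarithmic ratio for multiagent MST cover becomes $\Theta(\sqrt k)$ for perfect matchings, arborescences and two matroids. With three matroids per agent, no polynomial-time algorithm improves on serving the agents separately by more than a constant factor in the worst case.

Several questions remain. We have made no attempt to match the constants in the upper and lower bounds, and both the algorithm and the reduction are randomized. It would be interesting to obtain the ratio $O(\sqrt k)$ by a deterministic voting rule that needs no linear program. Our hard instances use highly structured weights, so one may also ask which natural restrictions on the agents' weights restore a logarithmic ratio for matchings.

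\end{document}
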